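# Manipulating Temporal Difference Learning: Sharp Bounds for Time-Varying Attacks on Cost Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Zhu (2020) proved that a stealthy, that is, time-invariant, falsification of the costs of magnitude $\delta$ moves the limit of linear TD($\lambda$) by at most $\delta/(1-\alpha)$, where $\alpha$ is the discount factor. Their bound depends neither on $\lambda$ nor on the number $K$ of features. We remove the stealthiness assumption. Under arbitrary attacks of magnitude $\delta$, the worst-case asymptotic displacement of the current estimate lies between $1/8$ and $\sqrt{10}$ times
$$
\frac{\delta}{1-\alpha}\,K^{\frac12+\frac{\theta}{\pi}},\qquad \theta=\arcsin\frac{\alpha(1-\lambda)}{1-\alpha^2\lambda},
$$
for all $\alpha$, $\lambda$ and $K$. Thus $\lambda$ determines how fast the vulnerability grows with the dimension. For features with condition number at most $\kappa$, the same law holds with $\min\{K,1+\ln\kappa\}$ in place of $K$, up to factors depending only on $\alpha$. We also show that averaging the iterates restores the bound $\delta/(1-\alpha)$ against every attack, and we find the exact worst-case approximation error of the average. For stealthy attacks this sharpens the error bound of Huang and Zhu. A case study exhibits the amplification on four states.

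---

Temporal difference (TD) learning estimates the cost of a policy from a stream of observed costs. When these costs come from sensors, users or a communication channel, an adversary may alter them. The designer then needs to know how far an alteration of a given size can move the estimate.

Huang and Zhu (2020) answered this question for *stealthy* attacks, which add the same amount $\eta(i)$ to the cost at every visit to state $i$. Let $\Phi r^*$ and $\Phi\tilde r^*$ be the limits of TD($\lambda$) without and with the attack. Let $J$ be the true cost-to-go, and let $\varepsilon$ be its distance from the span of the features. With $\delta=\|\eta\|_D$, their theorem states that
$$
\|\Phi\tilde r^*-\Phi r^*\|_D\le\frac{\delta}{1-\alpha},\qquad
\|\Phi\tilde r^*-J\|_D\le\frac{\delta}{1-\alpha}+\frac{(1-\lambda\alpha)\,\varepsilon}{\sqrt{(1-\alpha)(1+\alpha-2\lambda\alpha)}}. \tag{1}
$$
A stealthy attack replaces one cost function by another, so it suffices to compare two fixed points. An adversary who changes the falsification over time can prevent convergence, and then (1) does not apply.

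The closest work on such adversaries is that of Zhang et al. (2020). Extending Huang and Zhu (2019), they show that tabular $Q$-learning stays asymptotically within $\delta/(1-\alpha)$ of its target, in the maximum norm, under any perturbations bounded by $\delta$. In that setting time variation does not increase the worst-case displacement. Maity and Mitra (2025) study linear TD(0) when a random fraction of the rewards is corrupted arbitrarily, and they design a robust variant. Escamilla et al. (2026) characterize when reward poisoning can succeed in linear Markov decision processes. Schapire and Warmuth (1996) bound the cumulative loss of a modified TD($\lambda$) on arbitrary sequences. Without attacks, the error bound of Tsitsiklis and Van Roy (1997) has instance-dependent refinements due to Yu and Bertsekas (2010), Scherrer (2010) and Mou et al. (2020). To our knowledge, the worst-case displacement of linear TD($\lambda$) under bounded time-varying attacks has not been determined before.

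In this paper we determine it up to a universal constant. Theorem 2 bounds the displacement under every attack. Theorem 3 matches the bound with an attack that cycles through $K$ stealthy falsifications on a fixed schedule. Before these, Theorem 1 shows that the averaged estimate satisfies the first inequality in (1) under every attack, and it replaces the second inequality by the best possible one.

Sec. 1 recalls TD($\lambda$), and Sec. 2 defines the attack model. Sec. 3 contains the results and their proofs. Sec. 4 works out an example, and Sec. 5 concludes.

## 1 Background on TD Learning

Fix a policy. It induces a Markov chain $i_0,i_1,\dots$ on a finite set $S$, with transition matrix $P$ and cost $g:S\to\mathbb R$. We assume that the chain is irreducible and aperiodic, with stationary distribution $d$. Put $D=\operatorname{diag}(d)$ and $\langle f,h\rangle_D=f'Dh$. For $\alpha\in(0,1)$ the cost-to-go is $J=(I-\alpha P)^{-1}g$.

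The feature matrix $\Phi$ has rows $\phi(i)'$ and $K$ linearly independent columns. Let $\Pi$ be the $D$-orthogonal projection onto its range, and set
$$
\Sigma=\Phi'D\Phi,\qquad \kappa=\operatorname{cond}\Sigma,\qquad \varepsilon=\|J-\Pi J\|_D.
$$
Here $\operatorname{cond}$ is the ratio of the extreme eigenvalues. Unmarked norms of vectors and matrices are Euclidean and spectral norms, and $\mathrm i$ is the imaginary unit.

Let $\lambda\in[0,1]$ and $\beta=\alpha\lambda$. Starting from $z_{-1}=0$, TD($\lambda$) computes
$$
z_t=\beta z_{t-1}+\phi(i_t),\qquad
r_{t+1}=r_t+\gamma_tz_t\big(g(i_t)+\alpha\phi(i_{t+1})'r_t-\phi(i_t)'r_t\big). \tag{2}
$$
The stepsizes are deterministic, positive and nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Define
$$
B(\zeta)=\frac{1-\alpha\zeta}{1-\beta\zeta},\qquad L=\Phi'DB(P)\Phi,\qquad H=\tfrac12(L+L').
$$
Under these assumptions, $r_t$ converges almost surely to the unique solution $r^*$ of $Lr^*=\Phi'DB(P)J$ (Tsitsiklis and Van Roy, 1997, Theorem 1).

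Our bounds involve the constants
$$
a=\frac{1-\alpha}{1-\beta},\qquad b=\frac{1+\alpha}{1+\beta},\qquad
\theta=\arcsin\frac{b-a}{b+a}=\arcsin\frac{\alpha-\beta}{1-\alpha\beta},\qquad s=\frac{2\theta}{\pi}.
$$
As $\lambda$ increases from $0$ to $1$, the angle $\theta$ decreases from $\arcsin\alpha$ to $0$. The function $B$ maps the closed unit disc onto the disc with diameter $[a,b]$, which lies in the sector $|\arg w|\le\theta$. We call a real matrix $A$ *$\theta$-sectorial* if $x^*Ax$ is a nonzero point of this sector for every nonzero complex vector $x$.

We also use the stationary two-sided version of the chain. Let $\mathcal H$ be the space of its square-integrable functionals, and let $U$ be the forward time shift, which is unitary on $\mathcal H$. Identify $f:S\to\mathbb R$ with $f(i_0)\in\mathcal H$. Then
$$
\langle f,U^kh\rangle_{\mathcal H}=\langle f,P^kh\rangle_D\qquad(k\ge0). \tag{3}
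$$
Let $z=\sum_{k\ge0}\beta^k\phi(i_{-k})$ and $V=\mathbb E[zz']$. Note that $v'z=(I-\beta U^*)^{-1}\Phi v$ for $v\in\mathbb R^K$.

**Lemma 1.** *The matrix $L$ is $\theta$-sectorial, $a\Sigma\preceq H\preceq b\Sigma$, and $V\preceq(1-\beta)^{-2}\Sigma$.*

*Proof.* By (3), $x^*Lx=\langle\Phi x,B(U)\Phi x\rangle_{\mathcal H}$ for complex $x$. By the spectral theorem, this is $x^*\Sigma x$ times an average of values of $B$ on the unit circle. The average lies in the disc with diameter $[a,b]$, which gives the first two claims. The third follows from $\|(I-\beta U^*)^{-1}\|\le1/(1-\beta)$. ∎

## 2 Security Problems of TD Learning

Following Huang and Zhu (2020), we describe the adversary by its actions, its information and its objective.

At time $t$ the adversary replaces $g(i_t)$ in (2) by $g(i_t)+\eta_t$. We write $\tilde r_t$ for the resulting iterates. We measure the attack on the clock $\tau_t=\sum_{k<t}\gamma_k$ of the algorithm. For any sequence $F_t$, let $F(\tau)=F_t$ for $\tau\in[\tau_t,\tau_{t+1})$.

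**Definition 1 (Attacks of Magnitude $\delta$).** A bounded real sequence $(\eta_t)$ is an attack of magnitude $\delta$ if, for every $h>0$,
$$
\limsup_{T\to\infty}\frac1h\int_T^{T+h}\eta(\tau)^2\,d\tau\le\delta^2.
$$

Every sequence with $|\eta_t|\le\delta$ qualifies. By Lemma 2(a) below, a stealthy attack $\eta_t=\eta(i_t)$ almost surely has magnitude $\|\eta\|_D$, in agreement with (1).

Our upper bounds place no restriction on the adversary's information, which may include the future trajectory. Our lower bounds use only the following simple attacks.

**Definition 2 (Switching Attacks).** A switching attack has the form $\eta_t=f_{j(\tau_t)}(i_t)$, where $f_1,\dots,f_K:S\to\mathbb R$ are fixed and $j:\mathbb R\to\{1,\dots,K\}$ is a deterministic periodic step function.

The objective is to corrupt the estimate that the agent will use. This may be the current iterate $\tilde r_t$ or the average $\bar r_t$. Accordingly, we study
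$$
\bar r_t=\frac1{\tau_t}\sum_{k<t}\gamma_k\tilde r_k\qquad\text{and}\qquad
\Delta=\limsup_{t\to\infty}\|\Phi\tilde r_t-\Phi r^*\|_D.
$$
Under a stealthy attack, both $\tilde r_t$ and $\bar r_t$ converge to $\tilde r^*$.

## 3 TD Learning with Time-Varying Manipulation of Cost Signals

### 3.1 The Manipulated Iterates

Although the manipulated iterates need not converge, they follow a forced linear differential equation. The proof uses the standard Poisson equation method (Benveniste et al., 1990). Put $L_t=z_t(\phi(i_t)-\alpha\phi(i_{t+1}))'$ and
$$
x(T)=\int_0^Te^{-\sigma L}z(T-\sigma)\,\eta(T-\sigma)\,d\sigma,
$$
so that $\dot x=-Lx+z\eta$. Since $H\succ0$, the function $x$ is bounded and Lipschitz.

**Lemma 2.** *The following hold on an event of probability one that does not depend on the attack.*

*(a) Let $F_t$ be one of $L_t$, $z_tz_t'$, $f(i_t)$, $z_tf(i_t)$, where $f:S\to\mathbb R$. Let $\bar F$ be, respectively, $L$, $V$, $d'f$, $\Phi'D(I-\beta P)^{-1}f$. Then $\sum_t\gamma_t(F_t-\bar F)$ converges. In particular, $\int_T^{T+h}(F(\tau)-\bar F)\,d\tau\to0$ for each $h>0$.*

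*(b) For every bounded attack, $\tilde r_t-r^*-x(\tau_t)\to0$.*

*(c) For every attack of magnitude $\delta$ and every $v\in\mathbb R^K$,*
$$
\limsup_{t\to\infty}|v'(\tilde r_t-r^*)|\le\delta\int_0^\infty\|V^{1/2}e^{-\sigma L'}v\|\,d\sigma.
$$

*(d) For a switching attack of period $T_0$, put $u(\tau)=\Phi'D(I-\beta P)^{-1}f_{j(\tau)}$ and $t_k=\min\{t:\tau_t\ge kT_0\}$. Then*
$$
\tilde r_{t_k}-r^*\to\int_0^\infty e^{-\sigma L}u(-\sigma)\,d\sigma.
$$

*Proof.* (a) By linearity, it suffices to treat finitely many $f$. In each case $F_t$ is bounded and $\bar F$ is its stationary mean. Let $\mathcal F_t$ be generated by $i_0,\dots,i_{t+1}$. Discarding the terms of $z_{t+k}$ that precede time $t+k/2$ changes $F_{t+k}$ by an amount exponentially small in $k$. Since the chain mixes geometrically,
$$
\|\mathbb E[F_{t+k}\mid\mathcal F_t]-\bar F\|\le C\varrho^k
$$
for some $C$ and $\varrho<1$. Hence $N_t=\sum_{k\ge0}\mathbb E[F_{t+k}-\bar F\mid\mathcal F_t]$ is uniformly bounded, and
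$$
F_t-\bar F=(N_t-N_{t+1})+\big(N_{t+1}-\mathbb E[N_{t+1}\mid\mathcal F_t]\big).
$$
Multiply by $\gamma_t$ and sum. The first series converges by summation by parts. The second is an $L^2$-bounded martingale and converges almost surely.

(b) Work on the event where (a) holds and $r_t\to r^*$. The difference $p_t=\tilde r_t-r_t$ satisfies $p_{t+1}=p_t+\gamma_t(z_t\eta_t-L_tp_t)$. Let $W_t=\sum_{k\ge t}\gamma_k(L_k-L)$, which tends to zero, and let $y_t=(I-W_t)p_t$. Then
$$
y_{t+1}=(I-\gamma_tL)y_t+\gamma_tz_t\eta_t-\gamma_tLW_tp_t-W_{t+1}(p_{t+1}-p_t).
$$
The last two terms are $o(\gamma_t)(1+\|y_t\|)$. For some $c>0$ and all large $t$ we have $\|I-\gamma_tL\|\le1-c\gamma_t$, so $y_t$ is bounded. Also
$$
x(\tau_{t+1})=(I-\gamma_tL)x(\tau_t)+\gamma_tz_t\eta_t+O(\gamma_t^2).
$$
Subtracting gives $\|y_{t+1}-x(\tau_{t+1})\|\le(1-c\gamma_t)\|y_t-x(\tau_t)\|+o(\gamma_t)$. Therefore $y_t-x(\tau_t)\to0$, and (b) follows.

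(c) The Cauchy–Schwarz inequality and (a) give, for all $v$ and $h>0$,
$$
\limsup_{T\to\infty}\Big|\int_T^{T+h}v'z(\tau)\eta(\tau)\,d\tau\Big|\le h\,\delta\,\|V^{1/2}v\|. \tag{4}
$$
Approximate $\sigma\mapsto e^{-\sigma L'}v$ in $L^1(0,\infty)$ by step functions of bounded support, and apply (4) on each step. Since $z\eta$ is bounded, this gives the claimed bound for $\limsup|v'x(T)|$. Now use (b).

(d) Use the same approximation, with the jumps of $j(-\sigma)$ among the breakpoints. On each step a single $f_j$ is in use, except on a set whose length tends to zero as $k\to\infty$. Apply (a) to $z_tf_j(i_t)$ to identify $\lim_k x(kT_0)$, and then use (b). ∎

Our extremal examples come from one family of chains. A *rotation chain* has states $(k,\omega)\in\mathbb Z_\ell\times\{\pm1\}^K$, where $\ell\ge5$. With probability $p<1$ it moves to $(k+k_0,\omega)$, and otherwise it jumps to a uniformly chosen state. It is irreducible and aperiodic, and $d$ is uniform. Its *parameter* is $\zeta=pe^{2\pi\mathrm ik_0/\ell}$. These parameters are dense in the closed unit disc. For $c\in\mathbb C^K$, put
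$$
\psi_c(k,\omega)=\sqrt2\,\operatorname{Re}\Big(e^{2\pi\mathrm ik/\ell}\sum_jc_j\omega_j\Big).
$$

**Lemma 3.** *On a rotation chain,*
$$
P\psi_c=\psi_{\zeta c},\qquad P'\psi_c=\psi_{\bar\zeta c},\qquad
\langle\psi_c,\psi_{\hat c}\rangle_D=\operatorname{Re}(c^*\hat c),\qquad
\mathbb E_d|\psi_c|\ge\tfrac{\sqrt2}{3}\|c\|.
$$

*Proof.* The first two identities hold because $\psi_c$ has mean zero. The third follows by averaging over $k$ and then over $\omega$. In the same way, $\mathbb E_d\psi_c^4=\frac32\mathbb E|\sum_jc_j\omega_j|^4\le\frac92\|c\|^4$. The last claim now follows from Hölder's inequality $(\mathbb E_d\psi_c^2)^3\le(\mathbb E_d|\psi_c|)^2\,\mathbb E_d\psi_c^4$. ∎

### 3.2 Attacks on the Averaged Estimate

Let $X_\lambda(\delta,\varepsilon)$ be the largest $X\ge0$ for which some $y\ge0$ satisfies
$$
\sqrt{X^2+y^2}\le\delta+\alpha\sqrt{X^2+\big((1-\lambda)\varepsilon+\lambda y\big)^2}. \tag{5}
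$$
It exists because $(0,0)$ satisfies (5), and (5) implies $(1-\alpha)\sqrt{X^2+y^2}\le\delta+\alpha\varepsilon$.

**Theorem 1 (Exact Error of the Average).** *Almost surely, for every attack of magnitude $\delta$,*
$$
\limsup_{t\to\infty}\|\Phi\bar r_t-\Phi r^*\|_D\le\frac\delta{1-\alpha}, \tag{6}
$$
$$
\limsup_{t\to\infty}\|\Phi\bar r_t-J\|_D^2\le\varepsilon^2+X_\lambda(\delta,\varepsilon)^2\le\varepsilon^2+\Big(\frac\delta{1-\alpha}+\varepsilon\tan\theta\Big)^2. \tag{7}
$$
*For all $\alpha,\lambda,\delta,\varepsilon$, the first bound in (7) is the best possible, even for stealthy attacks and $K=1$.*

*Proof.* By Lemma 2(b), $\bar r_t$ is bounded and $\bar r_t-r^*-\tau_t^{-1}\int_0^{\tau_t}x\to0$. Let $\bar r$ be a limit point. Average the equation $\dot x=-Lx+z\eta$ over $[0,\tau_t]$ and use (4). This gives
$$
|v'L(\bar r-r^*)|\le\delta\|v'z\|_{\mathcal H}\qquad\text{for all }v. \tag{8}
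$$
For $v=\bar r-r^*$, Lemma 1 turns this into $a\|\Phi v\|_D^2\le\delta\|\Phi v\|_D/(1-\beta)$, which proves (6).

By (8) and the Riesz representation theorem, there is $\hat\eta\in\mathcal H$ with $\|\hat\eta\|_{\mathcal H}\le\delta$ and $L(\bar r-r^*)=\mathbb E[z\hat\eta]$. Put $e=\Phi\bar r-J$. By (3), this identity says that
$$
w=B(U)e-(I-\beta U)^{-1}\hat\eta
$$
is orthogonal in $\mathcal H$ to the range of $\Phi$. Multiplying by $I-\beta U$ gives $e-w=\hat\eta+\alpha U(e-\lambda w)$. Hence
$$
\|e-w\|_{\mathcal H}\le\delta+\alpha\|e-\lambda w\|_{\mathcal H}.
$$
Write $e_\perp=e-\Pi e$, $X=\|\Pi e\|_D$ and $y=\|e_\perp-w\|_{\mathcal H}$. Then $\|e_\perp\|_D=\varepsilon$ and $\|e_\perp-\lambda w\|_{\mathcal H}\le(1-\lambda)\varepsilon+\lambda y$. By orthogonality, $(X,y)$ satisfies (5). Since $\|e\|_D^2=\varepsilon^2+X^2$, the first bound in (7) follows.

Next let $X=X_\lambda(\delta,\varepsilon)$, with a corresponding $y$. By maximality, (5) is an equality. Consider the complex numbers $e=X+\mathrm i\varepsilon$ and $w=\mathrm i(\varepsilon-y)$. The two square roots in (5) are $|e-w|$ and $|e-\lambda w|$. Choose $|\zeta|=1$ so that $\zeta(e-\lambda w)$ and $e-w$ lie on a common ray from the origin. Then $c=e-w-\alpha\zeta(e-\lambda w)$ has modulus $\delta$, and $w=B(\zeta)e-c/(1-\beta\zeta)$. Taking real parts gives
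$$
X=\frac{\varepsilon\operatorname{Im}B(\zeta)+\operatorname{Re}\big[c/(1-\beta\zeta)\big]}{\operatorname{Re}B(\zeta)}. \tag{9}
$$
Since $|\arg B(\zeta)|\le\theta$ and $\operatorname{Re}B(\zeta)\ge a$, this proves the second bound in (7).

For sharpness, take a rotation chain with $K=1$. Set $\Phi=\psi_1$, $J=\psi_{-\mathrm i\varepsilon}$ and $g=(I-\alpha P)J$, and use the stealthy attack $\psi_c$. By Lemma 3, the attack has magnitude $\delta$, we have $\|J-\Pi J\|_D=\varepsilon$, and $\tilde r^*$ is the right side of (9) evaluated at the parameter of the chain. The squared error is $\varepsilon^2+(\tilde r^*)^2$. Let the parameter tend to $\zeta$. ∎

Theorem 1 contains (1). Indeed, (7) bounds the error by $\delta/(1-\alpha)+\varepsilon\sec\theta$, with strict inequality when $\delta,\varepsilon>0$. The coefficient of $\varepsilon$ in (1) is $\sec\theta_1$, where $\sin\theta_1=\alpha(1-\lambda)/(1-\alpha\lambda)$. We have $\theta\le\theta_1$, strictly when $0<\lambda<1$.

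**Remark 1.** No estimator of $J$ can guarantee an error below $\delta/(1-\alpha)$. The costs $g+\delta$ and $g-\delta$ can both be falsified into $g$, and their cost-to-go functions are $2\delta/(1-\alpha)$ apart.

### 3.3 Attacks on the Current Estimate

We now bound the integral in Lemma 2(c). Our tool is the theorem of Crouzeix and Palencia (2017): if $f$ is holomorphic near the numerical range $W(A)=\{x^*Ax:\|x\|=1\}$ of a square matrix $A$, then
$$
\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|. \tag{10}
$$
In the next two lemmas, $L$ is any $\theta$-sectorial $K\times K$ matrix. Its symmetric part $H$ has extreme eigenvalues $h_-\le h_+$, and we put
$$
Y=2\int_0^\infty e^{-\sigma L}e^{-\sigma L'}d\sigma,\qquad
m=\|H^{1/2}YH^{1/2}\|,\qquad \nu=\lceil\log_2(2h_+/h_-)\rceil.
$$
The first lemma is where the exponent arises. It uses the classical device of changing a function without changing its values on the spectrum; see Nikolski (2006).

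**Lemma 4.** *We have $m\le\min\{K,\ 10K^s,\ 6\nu^s\sec\theta\}$. If $L$ is symmetric, then $m=1$.*

*Proof.* If $L$ is symmetric, then $Y=L^{-1}$ and $m=1$. This covers $\theta=0$, so assume $0<s<1$.

Let $G=Y^{1/2}LY^{1/2}$. It is congruent to $L$ and hence $\theta$-sectorial. Its symmetric part $Y^{1/2}HY^{1/2}$ has norm $m$. Thus $m\le\|G\|$ and $m\le\operatorname{tr}G$.

Since $LY+YL'=2I$, the matrix $LY-I$ is skew-symmetric. So $G=Y^{1/2}(LY)Y^{-1/2}$ is similar to a normal matrix, and its eigenvalues $\mu_j$ have real part $1$. In particular, $m\le K$. The eigenvalues lie in the sector, so $\mu_j=e^{\mathrm i\varphi_j}\sec\varphi_j$ with $|\varphi_j|\le\theta$.

*The bound in terms of $K$.* The map $\zeta\mapsto w=\zeta^{1/s}$ sends the sector to the half-plane $\operatorname{Re}w\ge0$. Put $w_j=\mu_j^{1/s}$. Concavity of $\ln\cos$ gives $\cos(\varphi_j/s)\le(\cos\varphi_j)^{1/s}$, so $\operatorname{Re}w_j\le1$. Therefore each factor of
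$$
F(w)=\prod_{j=1}^K\frac{w-w_j}{w-w_j+2}
$$
has modulus at most $1$ on the half-plane. Let $R=2\max\{K,(\sec\theta)^{1/s}\}$. For $|w|\ge R$ in the half-plane,
$$
|1-F(w)|\le\sum_j\frac2{|w-w_j+2|}\le\sum_j\frac2{|w-w_j|}\le\frac{4K}{|w|}.
$$
For $|w|\le R$ we use $|1-F(w)|\le2$. In both cases $f(\zeta)=\zeta\,(1-F(\zeta^{1/s}))$ satisfies
$$
|f(\zeta)|\le2R^s\le4\max\{K^s,\sec\theta\}.
$$
The matrix $G$ is diagonalizable and $f(\mu_j)=\mu_j$, so $f(G)=G$. By (10), $m\le10\max\{K^s,\sec\theta\}$.

If $\sec\theta\le K^s$, we are done. Otherwise $K^s<\sec\theta\le1/(1-s)$, and so
$$
(1-s)\ln K\le\frac{1-s}{s}\ln\frac1{1-s}\le1.
$$
In this case $m\le K\le eK^s$.

*The bound in terms of $\nu$.* For real $x\ne0$, the logarithmic derivative of $\|e^{-\sigma L'}x\|^2$ lies in $[-2h_+,-2h_-]$. Hence $\operatorname{cond}Y\le h_+/h_-\le2^\nu$. Now put $w=(\zeta\cos\theta)^{1/s}$ and split $\zeta=f_1(\zeta)+f_2(\zeta)$, where
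$$
f_1(\zeta)=\zeta\Big(\frac w{1+w}\Big)^\nu.
$$
At an eigenvalue of $G$ we have $|w|\le1$ and $\operatorname{Re}w\ge0$, so $|w/(1+w)|^2\le\frac12$. The similarity to a normal matrix gives
$$
\|f_1(G)\|\le(\operatorname{cond}Y)^{1/2}\,2^{-\nu/2}\sec\theta\le\sec\theta.
$$
Throughout the sector,
$$
|f_2(\zeta)|\le\sec\theta\,|w|^s\min\{2,\nu/|w|\}\le2\nu^s\sec\theta.
$$
By (10), $\|G\|\le\big(1+2(1+\sqrt2)\nu^s\big)\sec\theta\le6\nu^s\sec\theta$. ∎

The next proof splits the matrix exponential into two halves, as in the bounds on peak gains by Hankel singular values (Boyd and Doyle, 1987).

**Lemma 5.** *For every real unit vector $v$,*
$$
\int_0^\infty\|H^{1/2}e^{-\sigma L'}H^{1/2}v\|\,d\sigma\le\Gamma:=\sqrt{m\,\min\{K,\ 6\nu\sec\theta\}}.
$$

*Proof.* Let $I_0=\int_0^\infty\|H^{1/2}e^{-\sigma L'}\|^2d\sigma$. After the substitution $\sigma\mapsto2\sigma$, the integral in the lemma is at most
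$$
2\int_0^\infty\|H^{1/2}e^{-\sigma L'}\|\,\|e^{-\sigma L'}H^{1/2}v\|\,d\sigma\le2\sqrt{I_0}\sqrt{m/2}.
$$
It remains to show that $2I_0\le\min\{K,6\nu\sec\theta\}$.

For real $x$, differentiating $\|e^{-\sigma L'}x\|^2$ gives $\int_0^\infty\|H^{1/2}e^{-\sigma L'}x\|^2d\sigma=\|x\|^2/2$. Summing over an orthonormal basis gives $I_0\le K/2$.

On the sector, $|\zeta e^{-\sigma\zeta}|\le\sec\theta/(e\sigma)$. Since $1+\sqrt2<e$, (10) gives $\|L'e^{-\sigma L'}\|\le\sec\theta/\sigma$. Using $\|H^{1/2}y\|^2=y'L'y$ and $\|e^{-\sigma L'}\|\le e^{-\sigma h_-}$, we obtain
$$
\|H^{1/2}e^{-\sigma L'}\|^2\le\min\{h_+,\ \sigma^{-1}e^{-\sigma h_-}\sec\theta\}.
$$
Splitting the integral at $1/h_+$ and $1/h_-$ gives $I_0\le(2+\ln(h_+/h_-))\sec\theta\le3\nu\sec\theta$. ∎

**Theorem 2 (Limits of Any Attack).** *Almost surely, for every attack of magnitude $\delta$,*
$$
\Delta\le\frac\delta{1-\alpha}\,\min\Big\{K,\ \ \sqrt{10}\,K^{\frac12+\frac\theta\pi},\ \ 6\sec\theta\,\Big\lceil\log_2\frac{4\kappa}{1-\alpha}\Big\rceil^{\frac12+\frac\theta\pi}\Big\}. \tag{11}
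$$
*If $\lambda=1$ or the chain is reversible, then $\Delta\le\sqrt K\,\delta/(1-\alpha)$. In all cases,*
$$
\limsup_{t\to\infty}\|\Phi\tilde r_t-J\|_D^2\le\varepsilon^2+(\Delta+\varepsilon\tan\theta)^2.
$$

*Proof.* Let $x\ne0$ be a limit point of the bounded sequence $\tilde r_t-r^*$. Apply Lemma 2(c) with $v=Hx/\|H^{1/2}x\|$. Lemma 1 gives $V\preceq H/(a(1-\beta)^2)$, so Lemma 5 yields
$$
\|H^{1/2}x\|\le\frac{\delta\,\Gamma}{(1-\beta)\sqrt a}.
$$
Since $\|\Phi x\|_D\le a^{-1/2}\|H^{1/2}x\|$ and $a(1-\beta)=1-\alpha$, we get $\Delta\le\delta\Gamma/(1-\alpha)$. Now (11) follows from Lemma 4 and the inequality $h_+/h_-\le\kappa b/a\le2\kappa/(1-\alpha)$.

If $\lambda=1$ or the chain is reversible, then $L$ is symmetric and $m=1$. Finally, (7) with $\delta=0$ gives $\|\Phi r^*-\Pi J\|_D\le\varepsilon\tan\theta$. The last claim follows from this by the triangle inequality and orthogonality. ∎

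### 3.4 A Matching Attack

To attain the exponent in (11), we give the coordinates very different learning speeds. The adversary first pushes the slowest coordinate. It then spends its whole budget on the next one, for a time too short for the first to recover, and continues in this way. This gains a factor $K^{1/2}$. A triangular coupling between the coordinates supplies the remaining factor $K^{\theta/\pi}$. The pairing of a geometric diagonal with a Toeplitz matrix is in the spirit of McIntosh's (1972) counterexample on square roots of sectorial operators.

**Lemma 6.** *For every $K$ there is a $\theta$-sectorial $K\times K$ matrix $L$, with symmetric part $H$ and $\operatorname{cond}H\le400^{K-1}\sec^2\theta$, that has the following property. There is a periodic step function $u$, with values $u_1,\dots,u_K$ satisfying $u_j'H^{-1}u_j=1$, such that*
$$
x^\circ=\int_0^\infty e^{-\sigma L}u(-\sigma)\,d\sigma\qquad\text{satisfies}\qquad\|H^{1/2}x^\circ\|\ge\frac{0.77}{\sqrt2}\,K^{(1+s)/2}.
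$$

*Proof.* *The matrix.* Let $N$ be the shift with $Ne_1=0$ and $Ne_j=e_{j-1}$ for $j>1$. Define
$$
\chi(\zeta)=\Big(\frac{1+\zeta}{1-\zeta}\Big)^s=\exp\Big(2s\sum_{k\text{ odd}}\frac{\zeta^k}k\Big),\qquad Q=\chi(N),\qquad R=\tfrac12(Q+Q').
$$
The matrix $Q$ is upper triangular, with unit diagonal and nonnegative entries. For $0<t<1$ and complex $x\ne0$,
$$
x^*\chi(tN)x=\frac1{2\pi}\int_0^{2\pi}\chi(te^{\mathrm i\varphi})\Big|\sum_jx_je^{-\mathrm ij\varphi}\Big|^2d\varphi.
$$
Since $|\arg\chi|\le\theta$ on the unit disc, letting $t\to1$ shows that $x^*Qx$ lies in the sector. By Fatou's lemma its real part is positive. So $Q$ is $\theta$-sectorial, and so is
$$
L=\Lambda^{1/2}Q\Lambda^{1/2},\qquad\Lambda=\operatorname{diag}(100,100^2,\dots,100^K).
$$

Let $C=\frac12(Q^{-1}+(Q')^{-1})=Q^{-1}R(Q')^{-1}$. It is positive definite with unit diagonal, so $|C_{jk}|\le1$ and $\|C\|\le K$. Likewise $\|R\|\le K$. Write $Q=R^{1/2}(I+A)R^{1/2}$, where $A$ is skew-symmetric and $\|A\|\le\tan\theta$. Then
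$$
C=R^{-1/2}(I-A^2)^{-1}R^{-1/2}\succeq\cos^2\theta\,R^{-1}.
$$
Since $H=\Lambda^{1/2}R\Lambda^{1/2}$, it follows that $\operatorname{cond}H\le100^{K-1}K^2\sec^2\theta\le400^{K-1}\sec^2\theta$.

*The input.* Put $u_j=\Lambda^{1/2}R(Q')^{-1}e_j$, so that $u_j'H^{-1}u_j=C_{jj}=1$. The schedule $j(\cdot)$ has period $1/10$. For $0<\sigma\le1/10$, let $j(-\sigma)$ be the index $k\le K$ with $1/10<100^k\sigma\le10$, or $K$ if there is no such index. Set $u(\tau)=u_{j(\tau)}$.

*Diagonalization.* Let
$$
f(\zeta)=2s\sum_{k\text{ odd}}\frac{\zeta^k}{k(100^k-1)},\qquad F=e^{f(N)}.
$$
We have $N\Lambda=100\Lambda N$ and $e^{f(100N)}=QF$. Thus $F\Lambda=\Lambda QF$, that is, $\Lambda Q=F\Lambda F^{-1}$. Consequently,
$$
\Lambda^{1/2}x^\circ=F\xi,\qquad\text{where}\qquad\xi=\int_0^\infty\Lambda e^{-\sigma\Lambda}F^{-1}Ce_{j(-\sigma)}\,d\sigma.
$$

Since $f(1)<0.0203$, every absolute row sum of $F^{-1}-I$ is at most $e^{f(1)}-1<0.021$. So the $k$th entry of $F^{-1}Ce_j$ is at least $0.979$ if $j=k$, and at least $-1.021$ otherwise. The coordinate $\xi_k$ is the average of these entries under the probability density $100^ke^{-100^k\sigma}$. This density gives mass at least $e^{-1/10}-e^{-10}>0.9$ to the set where $j(-\sigma)=k$. Hence
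$$
\xi_k\ge0.9\cdot0.979-0.1\cdot1.021>0.77.
$$
The matrix $F$ has nonnegative entries and unit diagonal, so every entry of $F\xi$ exceeds $0.77$. Because $Q$ has nonnegative entries,
$$
\|H^{1/2}x^\circ\|^2=(F\xi)'Q(F\xi)\ge0.77^2\,\mathbf 1'Q\mathbf 1.
$$

*The sum of the entries.* The number $\mathbf 1'Q\mathbf 1$ is the coefficient of $\zeta^{K-1}$ in
$$
\frac{\chi(\zeta)}{(1-\zeta)^2}=\frac{(1+\zeta)^s}{1-\zeta}\,(1-\zeta)^{-1-s}.
$$
The numbers $\binom s1,\binom s2,\dots$ alternate in sign and are nonincreasing in modulus. So every coefficient of the first factor is at least $1$. The second factor has positive coefficients. Therefore $\mathbf 1'Q\mathbf 1$ is at least the coefficient of $\zeta^{K-1}$ in $(1-\zeta)^{-2-s}$, which is
$$
K\prod_{k=2}^K\Big(1+\frac sk\Big)\ge K\prod_{k=2}^K\Big(1+\frac1k\Big)^s\ge\frac{K^{1+s}}2.\qquad∎
$$

It remains to realize this matrix by a Markov chain, and this input by bounded changes of the costs.

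**Theorem 3 (A Matching Attack).** *Let $\alpha\in(0,1)$, $\lambda\in[0,1]$, $K\ge1$ and $\delta>0$. There are a chain, $K$ features with $\kappa\le400^{K-1}/(1-\alpha^2)$, and a switching attack with $|\eta_t|\le\delta$ for all $t$, such that almost surely*
$$
\Delta\ge\frac18\cdot\frac\delta{1-\alpha}\,K^{\frac12+\frac\theta\pi}.
$$
*This holds for every cost function, initial vector and admissible stepsize sequence.*

*Proof.* Define
$$
\zeta_0=\frac{\alpha+\beta+\mathrm i\sqrt{(1-\alpha^2)(1-\beta^2)}}{1+\alpha\beta},\qquad\rho=\frac{1-\alpha^2}{1-\alpha\beta}.
$$
Since $\tan\theta=(\alpha-\beta)/\sqrt{(1-\alpha^2)(1-\beta^2)}$, substitution gives
$$
|\zeta_0|=1,\qquad|1-\beta\zeta_0|^2=\frac{(1-\beta^2)(1-\alpha\beta)}{1+\alpha\beta},\qquad B(\zeta_0)=\rho(1-\mathrm i\tan\theta).
$$
In particular,
$$
\rho\,|1-\beta\zeta_0|=(1-\alpha^2)\sqrt{\frac{1-\beta^2}{1-\alpha^2\beta^2}}\le2(1-\alpha). \tag{12}
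$$

*The features.* Take $L$, $H$ and $u$ from Lemma 6. Write $L=H+(\tan\theta)A$ with $A$ skew-symmetric, taking $A=0$ if $\theta=0$. By sectoriality, the Hermitian matrix $H+\mathrm iA$ is positive semidefinite. Let $M=((H+\mathrm iA)/\rho)^{1/2}$. On a rotation chain with parameter $\zeta$, define $\Phi x=\psi_{Mx}$ for $x\in\mathbb R^K$.

By Lemma 3, $\Sigma=H/\rho$. So the features are independent, and the bound on $\kappa$ follows from $\sin\theta\le\alpha$. By the same lemma, the TD matrix $\Phi'DB(P)\Phi$ equals
$$
L_\zeta=\frac{\operatorname{Re}B(\zeta)\,H-\operatorname{Im}B(\zeta)\,A}{\rho}.
$$
It tends to $L$ as $\zeta\to\zeta_0$.

*The falsifications.* Consider the compact convex set
$$
\mathcal C=\{\Phi'D(I-\beta P)^{-1}f:\ \max_i|f(i)|\le\delta\}.
$$
By Lemma 3, its support function at $x$ is
$$
\delta\,\mathbb E_d\big|(I-\beta P')^{-1}\Phi x\big|\ge c_\zeta\|H^{1/2}x\|,\qquad c_\zeta=\frac{\sqrt2\,\delta}{3\sqrt\rho\,|1-\beta\zeta|}.
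$$
Hence $\mathcal C$ contains the ellipsoid $\{y:y'H^{-1}y\le c_\zeta^2\}$. We can therefore choose functions $f_j$, bounded by $\delta$, with $\Phi'D(I-\beta P)^{-1}f_j=c_\zeta u_j$. Use them with the schedule of Lemma 6.

*The displacement.* By Lemma 2(d), almost surely
$$
\Delta\ge\frac{c_\zeta}{\sqrt\rho}\,\Big\|H^{1/2}\int_0^\infty e^{-\sigma L_\zeta}u(-\sigma)\,d\sigma\Big\|.
$$
The symmetric part of $L_\zeta$ is at least $aH/\rho$, so dominated convergence applies as $\zeta\to\zeta_0$. By Lemma 6 and (12), the right side tends to a limit that is at least
$$
\frac{0.77}6\cdot\frac\delta{1-\alpha}K^{(1+s)/2}.
$$
Since $0.77/6>1/8$, any rotation chain with parameter close enough to $\zeta_0$ proves the theorem. ∎

**Corollary 1.** *Among instances with at most $K$ features and condition number at most $\kappa$, the worst-case value of $\Delta$ under attacks of magnitude $\delta$ is*
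$$
\delta\,\min\{K,\ 1+\ln\kappa\}^{\frac12+\frac\theta\pi},
$$
*up to positive factors that depend only on $\alpha$.*

*Proof.* The upper bound follows from (11), since $\sec\theta\le(1-\alpha^2)^{-1/2}$. For the lower bound, apply Theorem 3 with the largest positive integer $K_1\le K$ such that $400^{K_1-1}\le(1-\alpha^2)\kappa$. If there is none, use a single feature, whose condition number is $1$. ∎

**Remark 2.** The features in Theorem 3 are badly conditioned, and Corollary 1 shows that this is necessary for a large amplification. Normalizing the features to $\|\phi(i)\|\le1$ by a common factor gives no protection, because it only rescales the adversary's schedule. Whitening them, so that $\kappa=1$, removes the dependence on $K$. The peaks in Theorem 3 are guaranteed only at the times $t_k$ of Lemma 2(d), but those times are deterministic and known to the adversary in advance.

## 4 Case Study

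Let the state be $\omega\in\{\pm1\}^K$. The chain stays where it is with probability $p<1$, and otherwise it jumps to a uniformly chosen state. This chain is reversible. For $q>1$, take the features $\phi_j(\omega)=q^{j/2}\omega_j$. Then $\Sigma=\operatorname{diag}(q,\dots,q^K)$ and $L=B(p)\Sigma$.

The adversary uses $f_j(\omega)=\delta\omega_j$, with period $q^{-1/2}/B(p)$. It applies $f_j$ when the clock time $\sigma$ remaining in the period satisfies $q^{-1/2}<B(p)q^j\sigma\le q^{1/2}$, and it applies $f_K$ for the rest of the period. The input produced by $f_j$ is $\delta q^{j/2}e_j/(1-\beta p)$. Evaluating the integral in Lemma 2(d) coordinate by coordinate gives
$$
\Delta\ge\sqrt K\,\frac\delta{1-\alpha p}\,\big(e^{-1/\sqrt q}-e^{-\sqrt q}\big). \tag{13}
$$

Take $K=2$, $\alpha=0.9$, $p=0.99$, $q=100$ and $\delta=1$. By (1), no stealthy attack of magnitude $1$ moves the limit by more than $10$. The switching attack achieves $\Delta>11.7$ on this four-state chain, for every $\lambda$.

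Letting $p\to1$ and $q\to\infty$ in (13) shows that the bound $\sqrt K\,\delta/(1-\alpha)$ in Theorem 2 has the exact constant. This holds both for reversible chains and for TD(1).

For general chains, $\lambda$ affects both the attack term and the approximation term. The table evaluates our formulas at $\alpha=0.9$.

| $\lambda$ | Exponent of $K$ | Coefficient $\sec\theta$ of $\varepsilon$ | Coefficient of $\varepsilon$ in (1) |
|---|---|---|---|
| 0 | 0.856 | 2.294 | 2.294 |
| 0.5 | 0.773 | 1.529 | 1.739 |
| 0.9 | 0.608 | 1.060 | 1.135 |
| 1 | 0.500 | 1.000 | 1.000 |

## 5 Conclusion

We have determined, up to a universal constant, how far an arbitrary attack of given magnitude on the costs can displace linear TD($\lambda$). Time variation multiplies the stealthy bound by $K^{1/2+\theta/\pi}$ in the worst case, and a fixed switching schedule achieves this order. Increasing $\lambda$ lowers the exponent to $1/2$, whitening the features removes the dependence on $K$, and averaging the iterates restores the stealthy bound exactly. For the average we have also found the exact worst-case approximation error.

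These results are asymptotic. Finite-time versions remain open, as does the exact constant between $1/8$ and $\sqrt{10}$ for general chains with $\lambda<1$.
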